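# The price of continuity in least-squares orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonal set closest in the least-squares (LS) sense to $N\geqslant 2$ given vectors does not depend continuously on them. We determine exactly what it costs to restore continuity. Let the given vectors range over a real or complex space of finite dimension at least $N$, and let the constructed vectors use $k$ additional dimensions. Then the infimum, over all continuous orthogonalization methods, of the worst-case ratio of the squared error to the LS error is $\max\{1,N-k\}$. The best Lipschitz constant of a method that leaves orthogonal sets unchanged is the square root of this number, up to an absolute factor.

The first result is a case of a theorem on vector sets whose Gram matrix must commute with a compact unitary group. Without additional dimensions, the optimal ratio is the largest dimension spanned by an orbit. For abelian groups we find the ratio for every $k$. The same obstruction applies to von Neumann receivers without ancilla that depend continuously on $N$ pure states and their priors, again in finite dimension at least $N$. Each such receiver fails with probability at least $1/2$ on an ensemble whose optimal error probability is at most $1/N$.

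*AMS classification:* 65F25; 41A65; 15A60; 55M25

*Keywords:* Orthogonalization; Least-squares; Continuous selection; Conditioning; Quantum detection; Geometric uniformity

## 1. Introduction

Let $s_1,\dots,s_N$ be vectors in a real or complex Hilbert space of finite dimension $M\geqslant N$. To orthogonalize them is to replace them by mutually orthogonal vectors $h_1,\dots,h_N$, with error

$$\sum_{i=1}^N\|s_i-h_i\|^2. \tag{1}$$

The norms of the $h_i$ are free and may be zero. Eldar studied the minimization of (1) in [8]. In [9] she showed that this *least-squares (LS) orthogonalization* problem is solved exactly by a semidefinite program (SDP), which also gives the optimal detector for pure quantum states.

Like the Gram–Schmidt vectors, the LS vectors are discontinuous functions of the data. If $s_1=(1,t)$ and $s_2=(1,-t)$, then the first LS vector tends to $(1,1)/2$ as $t\downarrow0$ and to $(1,-1)/2$ as $t\uparrow0$. If unit norms were required, nothing could be done about this: already for $N=1$ one would need a retraction of a ball onto its boundary. With free norms, however, a method can shorten a vector whose direction is in doubt. It is therefore natural to ask how close to optimal a continuous method can be.

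In this paper we show that the answer is a factor of exactly $N$. There are continuous methods whose error is always at most $N+\varepsilon$ times the LS error, and none achieves a factor below $N$. The reason is a complete collapse. For $N\geqslant2$, every continuous method that leaves orthogonal sets unchanged returns $h_1=\dots=h_N=0$ on some input within distance $1$ of an orthonormal set.

Increasing $M$ does not help. What does help is to give the output $k$ *spare dimensions*, which the input never occupies. Each of them lowers the factor by one, so that the optimal factor, as an infimum, is

$$\max\{1,\,N-k\}. \tag{2}$$

Continuity is thus available at arbitrarily small cost if and only if $k\geqslant N-1$. We also show that the best Lipschitz constant of a method that fixes orthogonal sets lies between $1$ and $46$ times the square root of (2).

We prove (2) for a wider class of inner product constraints, in which the Gram matrix of the output must commute with a compact group. For $k=0$ the optimal factor is the Pimsner–Popa index [14] of averaging over the group. For abelian groups we determine it for all $k$. For non-abelian groups and $k>0$ we obtain only bounds, but these decide when the factor equals $1$.

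The LS problem with a group constraint is the Bures projection studied in [5], where a convergence rate is obtained in terms of the condition number of the data. Trading accuracy for numerical stability by regularization is discussed in [13]. That best and near-best approximation from non-convex sets can fail to be continuous is known in approximation theory [1,12]. Topological obstructions of Borsuk–Ulam type are used for nonlinear widths in [6], and obstructions to continuous canonical forms are given in [7]. To our knowledge, the size of the loss has not been determined for orthogonalization. Our lower bound is in the spirit of [6]. Its test matrices fill in the families of reflections that are classical in the topology of Stiefel manifolds [11].

Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 constructs methods that approach it. Section 5 treats Lipschitz constants, and Section 6 gives an example. Section 7 turns to quantum detection and geometrically uniform sets.

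## 2. Continuous least-squares orthogonalization

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and unitary means orthogonal when $\mathbb F=\mathbb R$. For matrices and vectors we write $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$ and $\|X\|^2=\langle X,X\rangle$. We put $|X|=(X^*X)^{1/2}$ and $\|X\|_1=\operatorname{Tr}|X|$. Inequalities between self-adjoint matrices refer to the positive semidefinite (PSD) order, and $t_+=\max\{t,0\}$. Throughout, $M\geqslant N$, and matrices are padded with zero rows according to $\mathbb F^N\subseteq\mathbb F^M\subseteq\mathbb F^{M+k}$.

Let $\mathscr G$ be a compact group of $N\times N$ unitary matrices, and let $\mathscr A$ be the algebra of matrices commuting with $\mathscr G$. A matrix $H$ with $N$ columns is *admissible* if $H^*H\in\mathscr A$. Orthogonalization is the case in which $\mathscr G$ consists of the diagonal matrices with entries $\pm1$. For $S\in\mathbb F^{M\times N}$, whose columns may be linearly dependent, the LS error is

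$$E(S)=\min\{\|S-H\|^2: H\text{ admissible}\}.$$

A *rule* with $k$ spare dimensions is a continuous map $S\mapsto H(S)$ from $\mathbb F^{M\times N}$ to the admissible matrices in $\mathbb F^{(M+k)\times N}$. It is *consistent* if $H(S)=S$ for admissible $S$. It has *ratio* $c$ if

$$\|S-H(S)\|^2\leqslant c\,E(S)\quad\text{for all }S.$$

A rule with a finite ratio is consistent. The *price of continuity* $c_k$ is the infimum of the ratios of all rules, where we consider only ratios $c\geqslant1$.

We will use the group average $\Phi(X)=\int_{\mathscr G}gXg^*\,dg$. It maps onto $\mathscr A$, preserves positivity, and satisfies

$$\operatorname{Tr}(\Phi(X)T)=\operatorname{Tr}(XT)\quad(T\in\mathscr A),\qquad \Phi(X)^*\Phi(X)\leqslant\Phi(X^*X). \tag{3}$$

The inequality follows by applying $\Phi$ to $(X-\Phi(X))^*(X-\Phi(X))$.

For $x\in\mathbb F^N$ define

$$\rho(x)=\Phi(xx^*),\qquad \nu(x)=\operatorname{rank}\rho(x).$$

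The range of $\rho(x)$ is the span of the orbit $\mathscr Gx$, so it contains $x$. The pseudo-inverse $\rho(x)^\dagger$ lies in $\mathscr A$, and (3) gives $x^*\rho(x)^\dagger x=\nu(x)$. Hence $\nu(x)$ is the least nonnegative constant for which

$$xx^*\leqslant\nu(x)\rho(x). \tag{4}$$

The quantity to be compared with $c_k$ is

$$\nu_k=\max\Big\{1,\ \min_{\operatorname{codim}\mathscr K\leqslant k}\ \max_{x\in\mathscr K}\nu(x)\Big\}, \tag{5}$$

where $\mathscr K$ ranges over subspaces of $\mathbb F^N$. By (4), $\nu_0$ is the least constant such that $X\leqslant\nu_0\Phi(X)$ for all $X\geqslant0$. This is the Pimsner–Popa index of $\Phi$.

Finally, we recall the solution of the LS problem with a prescribed Gram matrix [4,8]. Let $X$ be $n\times N$ with $n\geqslant N$, and let $T$ be $N\times N$. The $n\times N$ matrices with Gram matrix $T^*T$ are the products $YT$ with $Y^*Y=I$, and

$$d(X,T)^2:=\min_{Y^*Y=I}\|X-YT\|^2=\|X\|^2+\|T\|^2-2\|XT^*\|_1. \tag{6}$$

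The minimizers are characterized by $Y|XT^*|=XT^*$.

If $X$ is injective on the range of $T^*$, then $|XT^*|$ and $T$ have the same range. The optimal product $YT$ is then unique, and we denote it by $P(X,T)$. The map $P$ is continuous on the set of such pairs, even where the rank of $T$ changes. Indeed, the matrices $Y$ form a compact set, and along a convergent sequence of pairs every limit point of minimizers is a minimizer.

Putting $W=T^*T$ in (6) gives

$$E(S)=\min_{W\in\mathscr A,\ W\geqslant0}f(W),\qquad f(W)=\|S\|^2+\operatorname{Tr}W-2\operatorname{Tr}(SWS^*)^{1/2}. \tag{7}$$

The function $f$ is convex and nonnegative. Formula (7) shows that spare dimensions do not change $E(S)$.

## 3. Collapse of continuous rules

We look for an input $S$ and a vector $x$ with $H(S)x=0$. The kernel of an admissible matrix is invariant under $\mathscr G$, so this single relation makes $H(S)$ vanish on the whole orbit of $x$.

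### 3.1. A parity argument

For a unit vector $w\in\mathbb F^M$, taken up to a scalar factor, and for $z\in\mathbb F$ with $|z|\leqslant1$, let

$$A(w,z)=I-(1-z)ww^*.$$

This matrix is unitary when $|z|=1$, and it is singular only when $z=0$.

**Lemma 1.** *Let $\mathscr L\subseteq\mathbb F^M$ be a subspace of dimension $k+1$. Let $\sigma(w,z,x)\in\mathbb F^{M+k}$ be continuous in $w$, $z$ and the unit vector $x\in\mathscr L$. Suppose that $\sigma(w,z,\lambda x)=\lambda\sigma(w,z,x)$ for $|\lambda|=1$, and that*

$$\langle A(w,z)x,\sigma(w,z,x)\rangle>0\quad\text{whenever }|z|=1. \tag{8}$$

*Then $\sigma$ has a zero.*

**Proof.** We use the homotopy invariance of the mod 2 intersection number [10, Chapter 2], in the following form. Consider a real vector bundle over a compact manifold with boundary, with rank equal to the dimension of the manifold. Suppose that a smooth section has an odd number of zeros, all interior and nondegenerate. Then any continuous section that can be joined to it through sections without zeros on the boundary has a zero.

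The function $\sigma$ is a section of the bundle over

$$\mathbb P(\mathbb F^M)\times\{|z|\leqslant1\}\times\mathbb P(\mathscr L)$$

whose fiber consists of the linear maps from the line $\mathbb Fx$ to $\mathbb F^{M+k}$. The base and the fiber both have dimension $M+k$ over $\mathbb F$, and the boundary of the base is given by $|z|=1$.

Choose orthonormal coordinates in which $\mathscr L$ is spanned by $e_1,\dots,e_{k+1}$, and let

$$\sigma_0(w,z,x)=\big(A(w,z)x,\ x_2,\dots,x_{k+1}\big).$$

This section satisfies (8). So does every convex combination of $\sigma$ and $\sigma_0$, and therefore none of them vanishes on the boundary.

The only zero of $\sigma_0$ in the base is $x=e_1$, $w=e_1$, $z=0$. Near it, take $w$ and $x$ to be positive multiples of $(1,\omega)$ and $(1,\xi)$. To first order,

$$\sigma_0=\big(z,\ -\omega+(\xi,0),\ \xi\big),$$

which is an invertible linear function of $(z,\omega,\xi)$. The zero is thus nondegenerate. $\square$

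### 3.2. The test inputs

Suppose that $j\geqslant2$ is an integer and that

$$\nu(x)\geqslant j\ \text{ for all nonzero $x$ in some subspace $\mathscr L\subseteq\mathbb F^N$ of dimension $k+1$.} \tag{9}$$

By compactness, the $j$th largest eigenvalue of $\rho(x)$ is at least some $\mu>0$ for all unit $x\in\mathscr L$. Let $D(x)$ be obtained by applying the function $\min\{1,t/\mu\}$ to $\rho(x)$. Then $D(x)\in\mathscr A$ depends continuously on $xx^*$, has the same range as $\rho(x)$, and satisfies

$$0\leqslant D(x)\leqslant I,\qquad\|D(x)\|^2\geqslant j.$$

Our test inputs are $S=A(w,z)D(x)$.

We first show that they are all nearly admissible. Write $z=r\zeta$ with $0\leqslant r\leqslant1$ and $|\zeta|=1$, and let $U=A(w,\zeta)$. Split $D=D(x)$ into the orthogonal parts $D_1=ww^*D$ and $D_0=D-D_1$. Then

$$S=U(D_0+rD_1),\qquad\|D_1\|\leqslant1.$$

Since $j\geqslant2$, we have $D_0\neq0$ and $S\neq0$. The matrix $S$ lies on the segment from $UD_0$ to $UD$. The angle $\varphi$ between $S$ and $UD$ therefore satisfies

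$$\sin^2\varphi\leqslant\|D_1\|^2/\|D\|^2\leqslant1/j,\qquad\varphi<\pi/2. \tag{10}$$

All multiples of $UD$ are admissible, so

$$E(S)\leqslant\|S\|^2/j. \tag{11}$$

Now let $H$ be a consistent rule, and put $\sigma(w,z,x)=H\big(A(w,z)D(x)\big)x$. When $|z|=1$ the input is admissible, so the left side of (8) equals $x^*D(x)x>0$. By Lemma 1, there are a test input $S$ and a corresponding $x$ with $H(S)x=0$. By (3),

$$\operatorname{Tr}\big(H(S)^*H(S)\rho(x)\big)=\|H(S)x\|^2=0.$$

Thus $H(S)$ vanishes on the range of $\rho(x)$, which gives

$$H(S)D=0,\qquad H(S)S^*=0. \tag{12}$$

Consequently,

$$\|S-H(S)\|^2=\|S\|^2+\|H(S)\|^2\geqslant\|S\|^2\geqslant jE(S).$$

Since $S\ne0$, condition (9) implies $c_k\geqslant j$.

## 4. Optimal continuous rules

Let $j=\nu_k$, and fix a subspace $\mathscr K$ of codimension at most $k$ on which $\nu\leqslant j$. For each $\delta>0$ we construct a rule with ratio $(1+4\delta)^2j$.

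For admissible $S$ we set $H(S)=S$. Otherwise we write $E=E(S)>0$ and $\eta=\delta\sqrt{E/N}$. Every matrix defined below is continuous on the open set $\{S:E(S)>0\}$.

### 4.1. A continuous solution of the convex problem

Let $W$ minimize

$$f(W)+\delta^2E\,\|W\|^2/\|S\|^4$$

over the PSD elements of $\mathscr A$. This objective is strictly convex in $W$, jointly continuous, and coercive locally uniformly in $S$. Hence $W$ is unique and continuous in $S$.

The admissible matrices form a cone, so a nearest one has norm at most $\|S\|$. Its Gram matrix then has norm at most $\|S\|^2$. Comparing $W$ with this Gram matrix gives $f(W)\leqslant(1+\delta^2)E$.

Next define

$$K=W^{1/2},\qquad Q=SK\,(KS^*SK+\eta^4I)^{-1/2},\qquad T=\Phi(Q^*S).$$

Note that $Q^*Q\leqslant I$. If $\alpha_1,\dots,\alpha_N$ are the singular values of $SK$, then by (3),

$$\langle T,K\rangle=\operatorname{Tr}(Q^*SK)=\sum_i\frac{\alpha_i^2}{\sqrt{\alpha_i^2+\eta^4}}\geqslant\|SK\|_1-N\eta^2.$$

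The matrix

$$B=\Phi(S^*S)-T^*T$$

is PSD, because $T^*T\leqslant\Phi(S^*QQ^*S)\leqslant\Phi(S^*S)$. Using $\|T\|^2\geqslant2\langle T,K\rangle-\|K\|^2$, we obtain

$$\operatorname{Tr}B=\|S\|^2-\|T\|^2\leqslant f(W)+2N\eta^2\leqslant(1+3\delta^2)E. \tag{13}$$

### 4.2. Removing the unstable directions

We would like to output $P(S,T)$, but $S$ need not be injective on the range of $T^*$. The directions responsible for this are located by the self-adjoint matrix

$$C=T^*T-(j-1)B\in\mathscr A.$$

**Lemma 2.** *If $Sx=0$ and $\nu(x)\leqslant j$, then $x^*Cx\leqslant0$.*

**Proof.** By (4), the matrix $V=\rho(x)-xx^*/j$ is PSD, and $SV=S\rho(x)$. Put $a=\|Tx\|^2$ and $b=x^*Bx$. From (3),

$$a=\operatorname{Tr}(T\rho(x)T^*)=\operatorname{Tr}(Q^*S\rho(x)T^*)=\operatorname{Tr}(Q^*SVT^*).$$

The Cauchy–Schwarz inequality and $Q^*Q\leqslant I$ now give

$$a^2\leqslant\operatorname{Tr}(SVS^*)\operatorname{Tr}(TVT^*)=(a+b)(1-1/j)\,a.$$

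Hence $a\leqslant(j-1)b$, which is the claim. $\square$

Let $\Theta\in\mathscr A$ be obtained by applying the function $\min\{1,t_+/\eta^2\}$ to $C$. Then $C$ is positive definite on the range of $\Theta$, and $C(I-\Theta)^2\leqslant\eta^2I$. We replace $T$ by $T\Theta$.

To bound the cost of this step, note that

$$\|S\Theta T^*\|_1\geqslant\operatorname{Re}\operatorname{Tr}(Q^*S\Theta T^*)=\operatorname{Tr}(T\Theta T^*).$$

By (6) and (13),

$$\begin{aligned}
d(S,T\Theta)^2&\leqslant\|S\|^2-\|T\|^2+\|T(I-\Theta)\|^2\\
&=\operatorname{Tr}B+\operatorname{Tr}\big((C+(j-1)B)(I-\Theta)^2\big)\\
&\leqslant j\operatorname{Tr}B+N\eta^2\ \leqslant\ (1+4\delta^2)\,jE.
\end{aligned} \tag{14}$$

The spare dimensions enter in the last step. Let $J$ be a $k\times N$ partial isometry with kernel $\mathscr K$, and define

$$X=\begin{bmatrix}S\\ \eta J\end{bmatrix},\qquad H(S)=P(X,T\Theta). \tag{15}$$

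If $Xx=0$, then $Sx=0$ and $x\in\mathscr K$, so $x^*Cx\leqslant0$ by Lemma 2. Therefore $X$ is injective on the range of $\Theta$, which contains the range of $(T\Theta)^*$. It follows that (15) is well defined and continuous where $E>0$. It is admissible because $T\Theta\in\mathscr A$.

Since $\|X-S\|\leqslant\delta\sqrt E$, the triangle inequality and (14) give

$$\|S-H(S)\|\leqslant2\|X-S\|+d(S,T\Theta)\leqslant(1+4\delta)\sqrt{jE(S)}.$$

This estimate also proves continuity at the admissible inputs, where $E(S)=0$. We have shown that $c_k\leqslant\nu_k$.

### 4.3. Equality of the two bounds

It remains to find the subspaces required in (9). If $k=0$, we take the line through a vector that maximizes $\nu$.

For general $k$, let $2\leqslant j\leqslant\nu_k$, and suppose that $\{x:\nu(x)<j\}$ is a finite union of subspaces. By (5), each of these has codimension greater than $k$. A generic subspace of dimension $k+1$ meets each of them only at $0$, and so (9) holds. This argument applies in two situations.

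First, it applies to every group when $j=2$. The nonzero vectors with $\nu(x)=1$ are the common eigenvectors of $\mathscr G$, and they fill finitely many mutually orthogonal eigenspaces.

Second, it applies to every $j$ when $\mathscr G$ is abelian. In this case $\mathbb F^N$ is the sum of its isotypic components. The orbit of any nonzero vector in the $i$th component spans a space of the same dimension $n_i$, which is $1$ over $\mathbb C$ and is $1$ or $2$ over $\mathbb R$. An invariant subspace is the sum of its projections onto the components. Hence $\nu(x)$ is the sum of the $n_i$ over the components in which $x$ is nonzero.

For orthogonalization, $\nu(x)$ is the number of nonzero entries of $x$. Every subspace of dimension $n$ contains a vector with at least $n$ nonzero entries, and a coordinate subspace contains none with more. Thus $\nu_k=\max\{1,N-k\}$.

The preceding arguments prove our main result.

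**Theorem 1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $N\leqslant M<\infty$ and $k\geqslant0$, and let $\mathscr G$ be a compact group of $N\times N$ unitary matrices. Then the price of continuity $c_k$ and the integer $\nu_k$ of (5) are related as follows.*

(1) *For every $\mathscr G$, we have $\min\{2,\nu_k\}\leqslant c_k\leqslant\nu_k$.*

(2) *If $k=0$ or $\mathscr G$ is abelian, then $c_k=\nu_k$. If in addition $\nu_k\geqslant2$, then every consistent rule has an input $S\neq0$ with $H(S)S^*=0$ and $E(S)\leqslant\|S\|^2/\nu_k$.*

(3) *For the orthogonalization of $N$ vectors,*
$$c_k=\max\{1,\,N-k\}.$$

For orthogonalization with $k=0$ and $N\geqslant2$, we have $D=I$ in Section 3.2. Then (12) says that $H(S)=0$, although $S$ is within distance $1$ of the matrix $UD$, whose columns are orthonormal. This is the collapse described in the introduction. For $k=0$, no step in the construction of (15) refers to the order of the vectors, so the nearly optimal rules are order independent.

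The lower bound cannot be avoided just by excluding linearly dependent inputs. The independent sets are dense. A method that is uniformly continuous on bounded collections of them therefore extends to a rule with the same ratio.

## 5. Conditioning

In this section we consider only orthogonalization, and we put $j=\max\{1,N-k\}$. The Lipschitz constant of a rule is its worst-case absolute condition number. We ask how small it can be for a consistent rule.

It is at least $\sqrt j$. For $j=1$ this follows from consistency. For $j\geqslant2$, take the input $S$ satisfying (12), and let $S_0$ be the positive multiple of $UD$ for which $\langle S-S_0,S\rangle=0$. By (10),

$$\|S-S_0\|=\|S_0\|\sin\varphi\leqslant\|S_0\|/\sqrt j.$$

On the other hand, $H(S_0)=S_0$, and $\langle H(S),S_0\rangle=0$ by (12). Hence $\|H(S)-H(S_0)\|\geqslant\|S_0\|$.

For the upper bound, we move the data into a region where the exact LS solution is well conditioned. For $0<\lambda\leqslant1$, call a matrix $X$ with $N$ columns and at least $N$ rows *$\lambda$-regular* if

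$$X^*X\geqslant\lambda^2\operatorname{diag}(X^*X).$$

**Lemma 3.** *On the $\lambda$-regular matrices of a given size, the LS orthogonalization is unique and has Lipschitz constant at most $1/\lambda$.*

**Proof.** Let $H$ be an LS solution for $X$. We claim that every $H'$ with orthogonal columns satisfies

$$\|X-H'\|^2-\|X-H\|^2\geqslant\lambda\|H'-H\|^2. \tag{16}$$

A zero column of $X$ gives a zero column of $H$, and its contribution satisfies (16). After deleting such columns we may assume that $X$ is injective.

Write $H=YK$, where $K\geqslant0$ is diagonal, $Y^*Y=I$ and $Y|XK|=XK$. Then $H$ and $XK$ have the same range. If $K_{ii}=0$, the $i$th column of $X$ has a nonzero component orthogonal to this range. Using that component as $h_i$ would lower the error. Hence $K$ is invertible, and

$$X=HF,\qquad F=K^{-1}|XK|K^{-1}.$$

Optimality of the length of $h_i$ gives $\langle h_i,Xe_i\rangle=\|h_i\|^2$. This implies $F_{ii}=1$ and $K_{ii}\leqslant\|Xe_i\|$. By regularity, $KX^*XK\geqslant\lambda^2K^4$. The square root is operator monotone [3], so $F\geqslant\lambda I$.

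Because $F$ has unit diagonal, $\operatorname{Tr}(H'FH'^*)=\|H'\|^2$, and the same holds for $H$. The left side of (16) therefore equals $\operatorname{Tr}\big((H'-H)F(H'-H)^*\big)$, which proves the claim.

Now let $H'$ be an LS solution for another $\lambda$-regular matrix $X'$. Adding (16) to its counterpart for $X'$ gives $\langle X-X',H-H'\rangle\geqslant\lambda\|H-H'\|^2$, and the lemma follows. $\square$

We may assume that $k\leqslant N-1$, since further spare dimensions can be left unused. Define

$$\Lambda=\operatorname{diag}(\|s_1\|,\dots,\|s_N\|),\qquad Z=|S|-\Lambda,\qquad\tau=2\|Z\|.$$

Let $Z_1$ consist of the first $k$ columns of $Z$. Let $\Omega$ be diagonal, with $\Omega_{ii}=1$ for $i\leqslant k$ and $\Omega_{ii}=(1-\tau/\|s_i\|)_+$ for $i>k$, the latter being $0$ if $s_i=0$. Our rule is the LS orthogonalization of

$$X=\begin{bmatrix}S\Omega\\ [\,|Z_1|\ \ 0\,]\end{bmatrix}. \tag{17}$$

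It can be computed by the SDP of [9]. If $S$ has orthogonal columns, then $Z=0$ and $X=S$, so such inputs are left unchanged.

To check that $X$ is regular, take $x\in\mathbb F^N$ and split $y=\Omega x$ into its first $k$ entries $y'$ and the remaining entries $y''$. The latter are nonzero only where $\|s_i\|>\tau$. From $\Lambda=|S|-Z$ we get

$$\|\Lambda y\|\leqslant\|Sy\|+\|Z_1y'\|+\tfrac\tau2\|y''\|\leqslant\sqrt2\,\|Xx\|+\tfrac12\|\Lambda y\|.$$

Also $\|Ze_i\|^2\leqslant2\|s_i\|^2$, because the diagonal of $|S|$ is nonnegative. Therefore

$$x^*\operatorname{diag}(X^*X)x\leqslant3\|\Lambda y\|^2\leqslant24\|Xx\|^2,$$

and $X$ is $(1/\sqrt{24})$-regular.

It remains to bound the Lipschitz constant of $S\mapsto X$. The Araki–Yamagami inequality [2] states that $\||S|-|S'|\|\leqslant\sqrt2\,\|S-S'\|$. Hence $Z$, $|Z_1|$ and $\tau$ have Lipschitz constants at most $1+\sqrt2$, $2+\sqrt2$ and $2+2\sqrt2$, respectively.

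The vector $(1-\tau/\|s\|)_+s$ is $s$ minus its projection onto the ball of radius $\tau$. It is $1$-Lipschitz in $s$ and $1$-Lipschitz in $\tau$, and this operation is applied to $j$ columns. Thus (17) has Lipschitz constant at most

$$1+(2+2\sqrt2)\sqrt j+(2+\sqrt2)\leqslant(5+3\sqrt2)\sqrt j.$$

Since $\sqrt{24}\,(5+3\sqrt2)<46$, Lemma 3 completes the proof of the next theorem.

**Theorem 2.** *Consider the orthogonalization of $N$ vectors in $\mathbb F^M$, where $N\leqslant M<\infty$, with $k$ spare dimensions, and let $j=\max\{1,N-k\}$. Every consistent rule has Lipschitz constant at least $\sqrt j$ in the Frobenius norm. The LS orthogonalization of (17) is a consistent rule with Lipschitz constant at most $46\sqrt j$.*

## 6. Example of an optimal continuous rule

For two real vectors, put $a=(s_1+s_2)/\sqrt2$ and $b=(s_1-s_2)/\sqrt2$. This change of variables preserves distances, and $s_1\perp s_2$ exactly when $\|a\|=\|b\|$.

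The LS solution keeps the directions of $a$ and $b$ and gives both their average length. Its error is

$$E=\tfrac12(\|a\|-\|b\|)^2.$$

It jumps when one of $a,b$ passes through zero, because a direction must then be invented.

A continuous alternative is to shorten the longer of $a,b$ to the length of the shorter. Its error is exactly $2E$, which by Theorem 1 is optimal for $k=0$. When $s_1=\pm s_2$ it returns $h_1=h_2=0$.

For the data $s_1=(1,0)$, $s_2=(-1,1)$ of [9, Section 6], the two methods give the following.

| Method | $h_1$ | $h_2$ | Error |
|---|---|---|---|
| Least-squares | $(0.724,\ 0.447)$ | $(-0.724,\ 1.171)$ | $0.382$ |
| Continuous | $(0.447,\ 0.276)$ | $(-0.447,\ 0.724)$ | $0.764$ |

## 7. Quantum detection and symmetric vector sets

### 7.1. Continuous von Neumann receivers

An ensemble of pure states $\phi_i\in\mathbb F^M$ with priors $p_i\geqslant0$ is described by the matrix $S$ with columns $s_i=\sqrt{p_i}\,\phi_i$, so that $\|S\|=1$. A receiver consists of PSD matrices $\Pi_i$ with $\sum_i\Pi_i\leqslant I$. It identifies the state correctly with probability

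$$P_d=\sum_i s_i^*\Pi_is_i.$$

Projecting onto the LS vectors gives $P_d=1-E(S)$; see [9]. A von Neumann measurement on $\mathbb F^M$, followed by an arbitrary randomized decision, yields matrices $\Pi_i$ that commute.

Suppose that commuting $\Pi_i$ are assigned continuously to all ensembles, where $2\leqslant N\leqslant M$. The vectors

$$h_i=(2\Pi_i-I)_+\,s_i$$

are orthogonal, since at most one $\Pi_i$ exceeds $1/2$ on each common eigenvector. They also satisfy

$$\sum_i\langle s_i,h_i\rangle\geqslant2P_d-1. \tag{18}$$

Given $w$ and $z$, put $z'=2z/\max\{1,2|z|\}$ and $t=\min\{1,2-2|z|\}$. Let $S$ be the matrix $A(w,z')\operatorname{diag}(1,t,\dots,t)$, scaled to have norm $1$. For $|z|\geqslant1/2$ its columns are orthogonal. For $|z|\leqslant1/2$ we have $t=1$, and (11) applies with $D=I$. In both cases $E(S)\leqslant1/N$.

Assume that $P_d>1/2$ on all of these ensembles. By (18) and orthogonality, $\sum_ih_i$ never vanishes. When $|z|=1$, only the first column $s_1=A(w,z)e_1$ is nonzero, and (18) gives $\langle s_1,\sum_ih_i\rangle>0$. This contradicts Lemma 1, applied with $k=0$, $\mathscr L=\mathbb Fe_1$ and $\sigma(w,z,\lambda e_1)=\lambda\sum_ih_i$.

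**Theorem 3.** *Let $2\leqslant N\leqslant M<\infty$. Suppose that commuting measurement operators on $\mathbb F^M$ are assigned continuously to all ensembles of $N$ pure states, zero priors included. Then there is an ensemble on which they give $P_d\leqslant1/2$, although some von Neumann measurement gives $P_d\geqslant1-1/N$.*

Commutativity is essential here. Over all receivers, the function $P_d-(\varepsilon/M)\sum_i\|\Pi_i\|^2$ has a unique maximizer. This maximizer is continuous in $S$, and its detection probability is within $\varepsilon$ of the optimum.

### 7.2. Geometrically uniform vector sets

Let $\Gamma$ be a finite group of order $L$, and index $N=LR$ vectors by pairs $(g,l)$ with $g\in\Gamma$ and $1\leqslant l\leqslant R$. Call the set *compound geometrically uniform* (CGU) if $h_{g,l}=U_gv_l$ for some unitary representation $U$ of $\Gamma$ and some vectors $v_l$. For $R=1$ it is *geometrically uniform*. In [9] the data are assumed to have such a structure. Here we seek the closest set that has it, where both the $v_l$ and the representation, which need not be faithful, are to be chosen.

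Let $\mathscr G$ consist of the permutation matrices of $(g,l)\mapsto(ag,l)$ for $a\in\Gamma$. A CGU set is clearly admissible. Conversely, if the Gram matrix commutes with $\mathscr G$, then $h_{g,l}\mapsto h_{ag,l}$ defines a unitary representation on the span of the vectors. It extends by the identity on the orthogonal complement, so the set is CGU.

An orbit of $\mathscr G$ spans at most $L$ dimensions, with equality for a coordinate vector. Hence $\nu_0=L$.

A common eigenvector of $\mathscr G$ has the form $x_{g,l}=\chi(g)b_l$ for a one-dimensional character $\chi$. Every common eigenspace therefore has dimension $R$, and the trivial character provides one. It follows that $\nu_k=1$ exactly when $k\geqslant(L-1)R$.

If $\Gamma$ is abelian and $\mathbb F=\mathbb C$, there are $L$ such eigenspaces, and $\nu(x)$ counts the nonzero components of $x$ in them. A subspace on which $\nu\leqslant j$ is covered by finitely many sums of $j$ eigenspaces, so it lies in one of these sums. Its largest possible dimension is thus $jR$. Theorem 1 now gives the following.

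**Theorem 4** (CGU vector sets). *Let $\Gamma$ have order $L$, and consider the LS approximation of $LR$ vectors in $\mathbb F^M$, where $LR\leqslant M<\infty$, by a CGU set with $R$ generators and an unspecified representation of $\Gamma$.*

(1) *Without spare dimensions, the price of continuity is $L$.*

(2) *With $k$ spare dimensions, the price is $1$ if $k\geqslant(L-1)R$, and is at least $2$ otherwise.*

(3) *If $\Gamma$ is abelian and $\mathbb F=\mathbb C$, the price is $\max\{1,\,L-\lfloor k/R\rfloor\}$.*
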